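\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily}

\newcommand{\grad}{\nabla}
\newcommand{\one}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\define}{\triangleq}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
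\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bfseries Stochastic Gradient Tracking over Time-Varying Networks: Sharp Bias and Transient Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how a time-varying network of $N$ agents affects the average iterate of stochastic gradient tracking. The doubly stochastic mixing matrices only need to contract by a factor $\lambda<1$ over windows of $\tau$ steps. With $T=\tau/(1-\lambda)$ and condition number $\kappa$, the best known transient time for linear speedup on smooth strongly convex problems is $\widetilde{\mathcal O}(\kappa^{3/2}T^2+N\kappa T^3)$. Under the same assumptions, we enlarge the admissible stepsize by a factor $\sqrt\kappa$, and we bound the network-dependent error by a modulus that measures how far the local gradients are from affine maps. For fixed objective and noise constants, the transient time falls from order $NT^3$ to $\widetilde{\mathcal O}(N^{1/3}T^2)$ when the Hessians are Lipschitz, and to $\widetilde{\mathcal O}(T^2)$ for quadratics. The local Hessians may differ arbitrarily, and the noise only needs a bounded variance. Lower bounds show that the stepsize range, the error and the transient time are all sharp for this algorithm, up to logarithmic factors.
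\end{abstract}

\section{Introduction}

A network of $N$ agents draws $N$ stochastic gradients per iteration, so one hopes that it converges as fast as a single machine using mini-batches of size $N$. Decentralized methods do achieve this linear speedup, but only after a transient period \cite{koloskova2020,pu2021}. When links come and go and mixing is slow, the known bounds on this period are very large. It is therefore important to know what causes the transient and how long it really lasts.

\subsection{Problem and algorithm}

\noindent{\bfseries\small Problem.} The agents cooperate to solve
\begin{equation}\label{problem}
\min_{x\in\real^d}\ f(x)\define\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)\define\Ex[F_i(x;\xi_i)],
\end{equation}
where agent $i$ can sample $\xi_i$ and evaluate $\grad F_i(\cdot\,;\xi_i)$.

\medskip
\noindent{\bfseries\small TV-GT algorithm.} Let $W_k=[w_{ij}^k]$ hold the weights of the links that are active at time $k$. Gradient tracking (GT) \cite{xu2015,dilorenzo2016,nedic2017} with stepsize $\alpha>0$ starts from $x_i^0\in\real^d$ and $g_i^0=\grad F_i(x_i^0;\xi_i^0)$ and iterates
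\begin{subequations}\label{alg}
\begin{align}
x_i^{k+1}&=\sum_{j=1}^N w_{ij}^k\,(x_j^k-\alpha g_j^k),\\
g_i^{k+1}&=\sum_{j=1}^N w_{ij}^k\,g_j^k+\grad F_i(x_i^{k+1};\xi_i^{k+1})-\grad F_i(x_i^k;\xi_i^k).
\end{align}
\end{subequations}
We analyze this recursion without any modification. Our main object is the centroid $\bar x^k\define\frac1N\sum_i x_i^k$.

\subsection{Related work}

Our starting point is the work of Alghunaim \cite{alghunaim2026}. It studies \eqref{alg} when every $\tau$ consecutive mixing steps contract by a factor $\lambda$. Let $T=\tau/(1-\lambda)$, let the $f_i$ be $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu$, and let $\sigma^2$ bound the noise variance. For stepsizes up to order $1/(\sqrt\kappa LT^2)$, Theorem~1 of that paper gives
\begin{equation}\label{old_bound}
\Ex\|\bar x^K-x^\star\|^2\le\Big(1-\frac{\mu\alpha}{2}\Big)^KV_0+\mathcal O\Big(\frac{\alpha\sigma^2}{\mu N}+\kappa\alpha^2T^3\sigma^2\Big),
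\end{equation}
where $V_0$ measures the initial error. The resulting transient time is
\begin{equation}\label{old_transient}
\widetilde{\mathcal O}\big(\kappa^{3/2}T^2+N\kappa T^3\big).
\end{equation}
Later papers treat nonconvex objectives over random networks \cite{song2026} and the leading stochastic term of push--pull over time-varying digraphs \cite{wang2026}. To our knowledge, \eqref{old_transient} is still the best strongly convex guarantee for \eqref{alg} under window mixing.

More is known for a fixed network. The cubic network factor appears in \cite{pu2021}, and it can be reduced for symmetric matrices whose spectrum stays away from $-1$ \cite{koloskova2021,alghunaim2022}. Window mixing provides no such spectral structure. Alghunaim, Cai and Sayed \cite{acs2026} allow stepsizes of order $(1-\lambda)^2/L$ for a fixed matrix and write the disagreement as an exact convolution. They also prove that the cubic factor is unavoidable in the worst case, even for the centroid. Thus the factor $T^3$ in \eqref{old_bound} cannot be lowered for all problems at once. We identify the property of the objectives that is responsible for this term.

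Smoothness of the Hessians has been exploited for other methods. Li and Wai \cite{li2024} study decentralized SGD on a fixed graph, assuming Lipschitz Hessians and fourth moments of the noise. Their $K^{-2}$ term scales with the squared dissimilarity of the local Hessians, and they obtain a transient time $\mathcal O(\sqrt N/(1-\lambda))$ when the Hessians coincide. Markov chain expansions of the stationary bias and variance are available for SGD \cite{dieuleveut2020}, Scaffold \cite{mangold2025} and decentralized SGD \cite{versini2026}. In particular, \cite{mangold2025} finds that Scaffold has linear speedup up to higher-order terms but keeps a bias that does not decrease with the number of clients. We establish a similar picture for TV-GT, with finite-time upper and lower bounds, in a setting where no stationary distribution need exist.

A different way to weaken the effect of the network is to change the method, using large batches and many communication rounds per update \cite{rogozin2021}. Our upper and lower bounds concern the single-loop recursion \eqref{alg} only.

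The proofs borrow several ideas. The centered coordinates come from \cite{alghunaim2026}, and the convolution in Lemma~\ref{lem:dynamics} is the time-varying form of \cite[Lemma~3]{acs2026}. Small-gain arguments for GT appear in \cite{nedic2017}. We linearize at the minimizer as in \cite{polyak1992}, use Gordin's martingale decomposition \cite{gordin1969}, and follow the effect of a single sample as in \cite{hardt2016}. Noise-induced bias was used to prove lower bounds for local SGD in \cite{glasgow2022}.

\subsection{Contributions}

We keep the assumptions of \cite{alghunaim2026} and obtain the following results.

\begin{itemize}
\item \textbf{A stepsize range of optimal order.} A bound of the form \eqref{old_bound} holds, with contraction factor $1-\mu\alpha$, for all $\alpha\le1/(25LT^2)$. For every problem, this replaces $\kappa^{3/2}T^2$ by $\kappa T^2$ in the linear rate. For $\alpha\ge36/(LT^2)$, the centroid can diverge.

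\item \textbf{A network term governed by nonlinearity.} Let $\omega(r)$ bound the error of an affine approximation of each $\grad f_i$ at distance $r$ from $x^\star$. Up to factors of $\log N$, the last term of \eqref{old_bound} improves to
\[
\min\Big\{\kappa\alpha^2T^3\sigma^2,\ \mu^{-2}\omega(\alpha\sigma T^{3/2})^2\Big\}.
\]
For Lipschitz Hessians this is of order $\alpha^4$, and the transient $NT^3$ becomes $N^{1/3}T^2$. For quadratics the term vanishes. We assume neither similar Hessians nor higher moments of the noise.

\item \textbf{Matching lower bounds.} Both branches of this minimum are attained up to absolute constants, for every modulus such that $\omega(r)/r$ is nondecreasing. Hence our transient time is sharp, up to logarithms, for every H\"older exponent of the Hessians.
\end{itemize}

\section{Assumptions and error dynamics}

This section fixes the setting, introduces the two parameters that enter our bounds, and expresses the disagreement in terms of past gradients.

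\subsection{Assumptions}

The next three assumptions are in force throughout.

\begin{assumption}[\bf\small Functions]\label{as:f}
There are constants $0\le\mu\le L$, $L>0$, such that every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The function $f$ has a minimizer $x^\star$. When $\mu>0$, we put $\kappa\define L/\mu$.
\end{assumption}

Let $\Pi\define\frac1N\one\one^\top$. Define $\Psi(k,s)\define W_{k-1}\cdots W_s-\Pi$ for $k>s$, and $\Psi(s,s)\define I-\Pi$.

\begin{assumption}[\bf\small Network]\label{as:w}
The matrices $W_k$ are deterministic, nonnegative and doubly stochastic. For some integer $\tau\ge1$ and some $\lambda\in[0,1)$, we have $\|\Psi(k+\tau,k)\|_2\le\lambda$ for all $k\ge0$. We put $T\define\tau/(1-\lambda)$.
\end{assumption}

Let $\cF^k$ be the $\sigma$-field generated by the samples drawn before iteration $k$, and let $v_i^k\define\grad F_i(x_i^k;\xi_i^k)-\grad f_i(x_i^k)$.

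\begin{assumption}[\bf\small Gradient noise]\label{as:v}
The starting points are deterministic. Given $\cF^k$, the samples $\xi_1^k,\dots,\xi_N^k$ are independent, $\Ex[v_i^k\mid\cF^k]=0$, and $\Ex[\|v_i^k\|^2\mid\cF^k]\le\sigma^2$.
\end{assumption}

The following two definitions place no further restriction on the problem. We write $\|\cdot\|_1$ for the largest absolute column sum of a matrix.

\begin{definition}[\bf\small Total-variation mixing time]
We let $T_1$ be any number with $T\le T_1\le T(1+\frac12\ln N)$ such that
\begin{equation}\label{T1}
\|\Psi(k,s)\|_1\le2e^{1-(k-s)/T_1}\qquad\text{for all }k\ge s\ge0.
\end{equation}
The value $T_1=T(1+\frac12\ln N)$ always qualifies, by Proposition~\ref{prop:mixing} in Appendix~\ref{app:aux}.
\end{definition}

\begin{definition}[\bf\small Nonlinearity modulus]\label{def:modulus}
A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $t\mapsto\omega(\sqrt t)$ is concave. Problem \eqref{problem} \emph{has modulus} $\omega$ if there are symmetric matrices $0\preceq H_i\preceq LI$ such that
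\begin{equation}\label{modulus}
\|\grad f_i(x^\star+h)-\grad f_i(x^\star)-H_ih\|\le\omega(\|h\|)\qquad\text{for all }i\text{ and all }h\in\real^d.
\end{equation}
\end{definition}

\begin{remark}[\bf\small Examples]
Every problem has modulus $Lr$, with $H_i=0$. If the Hessians are $\nu$-H\"older with constant $\beta$, where $0<\nu\le1$, then $H_i=\grad^2f_i(x^\star)$ gives the modulus $\beta r^{1+\nu}$. Regularized logistic regression with bounded features has $\nu=1$. Quadratic objectives have modulus $0$, however different their Hessians are. By concavity, every modulus satisfies
\begin{equation}\label{doubling}
\omega(cr)\le c^2\omega(r)\qquad\text{for }c\ge1.
\end{equation}
\end{remark}

\subsection{Network form}

\noindent{\bfseries\small Network notation.} A bold letter $\bp=\mathrm{col}\{p_1,\dots,p_N\}\in\real^{Nd}$ denotes a stacked vector, and $\bar p\define\frac1N\sum_ip_i$ is its average. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_d$. We set $\grad\bff(\bx)\define\mathrm{col}\{\grad f_i(x_i)\}$ and
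\[
\bx^\star\define\one\otimes x^\star,\qquad
\widehat\bx^k\define\bx^k-\one\otimes\bar x^k,\qquad
\bu^k\define\grad\bff(\bx^k)-\grad\bff(\bx^\star).
\]
Let $\cM$ be the set of block-diagonal matrices whose $d\times d$ blocks are symmetric with eigenvalues in $[\mu,L]$. By Proposition~\ref{prop:secant}, for any $\bx$ and $\bx'$,
\begin{equation}\label{secant}
\grad\bff(\bx)-\grad\bff(\bx')=\bM(\bx-\bx')\quad\text{for some }\bM\in\cM.
\end{equation}

\noindent{\bfseries\small Norms.} We write $\|\bp\|_{\bM}^2\define\bp^\top\bM\bp$. For a stacked vector $\bp$ and a matrix $\bA$ with $d\times d$ blocks $A_{ij}$, let
\[
\|\bp\|_\Sigma\define\sum_i\|p_i\|,\qquad \|\bA\|_\Sigma\define\max_j\sum_i\|A_{ij}\|_2.
\]
The matrix norm is submultiplicative and satisfies $\|\bA\bp\|_\Sigma\le\|\bA\|_\Sigma\|\bp\|_\Sigma$. Also, $\|A\otimes I_d\|_\Sigma=\|A\|_1$, and $\|\bM\|_\Sigma\le L$ for $\bM\in\cM$.

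\subsection{Centroid and disagreement}

For $k>s$ and any sequence $\bp=\{\bp^s\}$, define
\begin{equation}\label{kernel}
G(k,s)\define(k-s)\Psi(k,s)-(k-s-1)\Psi(k,s+1),\qquad
(\cG\bp)^k\define\sum_{s=0}^{k-1}G(k,s)\bp^s.
\end{equation}
Note that $G(k,s)\one=0$. The initialization enters through
\[
\bh^k\define\Psi(k,0)\big(\widehat\bx^0-\alpha k\grad\bff(\bx^\star)\big).
\]

\begin{lemma}[\bf\small Centroid and disagreement dynamics]\label{lem:dynamics}
Along every sample path,
\begin{equation}\label{dynamics}
\bar x^{k+1}=\bar x^k-\alpha(\bar u^k+\bar v^k),\qquad
\widehat\bx^k=\bh^k-\alpha\big(\cG(\bu+\bv)\big)^k.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bp^k=\bu^k+\bv^k$ and $\by^k=\bg^k-\bp^k$. Then $\by^0=\grad\bff(\bx^\star)$, and \eqref{alg} reads
\begin{equation}\label{xy}
\bx^{k+1}=W_k(\bx^k-\alpha\by^k-\alpha\bp^k),\qquad
\by^{k+1}=W_k\by^k+(W_k-I)\bp^k.
\end{equation}
Since $\bar y^0=\grad f(x^\star)=0$, averaging shows that $\bar y^k=0$ for all $k$ and gives the first identity. Unrolling \eqref{xy} gives
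\begin{align*}
\by^t&=\Psi(t,0)\by^0+\sum_{s<t}\big(\Psi(t,s)-\Psi(t,s+1)\big)\bp^s,\\
\widehat\bx^k&=\Psi(k,0)\widehat\bx^0-\alpha\sum_{t<k}\Psi(k,t)(\by^t+\bp^t).
\end{align*}
Insert the first line into the second and use $\Psi(k,t)\Psi(t,s)=\Psi(k,s)$. The coefficient of $-\alpha\bp^s$ is $\Psi(k,s)+(k-1-s)\big(\Psi(k,s)-\Psi(k,s+1)\big)=G(k,s)$, and the remaining terms add up to $\bh^k$.
\end{proof}

\section{Influence analysis}

The bound \eqref{old_bound} charges the whole mean-square disagreement to the centroid. We will separate the effect of the disagreement into a linear part, which averages out across agents, and a nonlinear remainder. Throughout, let
\begin{equation}\label{caps}
\rho\define1-\mu\alpha,\qquad
\bar\alpha\define\frac1{25LT^2},\qquad
\bar\alpha_1\define\frac1{100LT_1^2}\le\bar\alpha.
\end{equation}

\subsection{Energy and influence bounds}

The first lemma concerns an abstract version of \eqref{dynamics}. We will apply it to several different processes.

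\begin{lemma}[\bf\small Energy bound]\label{lem:energy}
Let $0<\alpha\le\bar\alpha$. Let $a^k\in\real^d$ and $\bw^k,\bp^k\in\real^{Nd}$ be square integrable and $\cF^k$-measurable. Suppose that, along every sample path,
\begin{equation}\label{abstract}
a^{k+1}=a^k-\alpha\bar p^k+m^k,\qquad
\bp^k=\bM_k\big(\one\otimes a^k+\bw^k-\alpha(\cG\bp)^k\big)
\end{equation}
with $\bM_k\in\cM$, and that $\Ex[m^k\mid\cF^k]=0$. Then
\begin{equation}\label{energy}
\Ex\|a^K\|^2\le\rho^K\Ex\|a^0\|^2+\sum_{k=0}^{K-1}\rho^{K-1-k}\Big(\Ex\|m^k\|^2+\frac{2\alpha L}{N}\Ex\|\bw^k\|^2\Big).
\end{equation}
If $\mu=0$ and all $\bM_k$ equal a fixed matrix $\bH$, then $\frac\alpha N\sum_{k<K}\Ex\|\one\otimes a^k\|_{\bH}^2$ may be added to the left side.
\end{lemma}
\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

In centralized mini-batch SGD, an error $r$ in one of the $N$ gradients moves the iterate by $\alpha\|r\|/N$. The next lemma shows that the centroid of TV-GT is at most twice as sensitive, even though the error circulates in the network.

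\begin{lemma}[\bf\small Influence of gradient errors]\label{lem:influence}
Let $0<\alpha\le\bar\alpha_1$. Suppose that deterministic sequences satisfy $a^0=0$ and
\begin{equation}\label{forced}
a^{k+1}=a^k-\alpha\bar p^k,\qquad
\bp^k=\bM_k\big(\one\otimes a^k-\alpha(\cG\bp)^k\big)+\br^k,\qquad \bM_k\in\cM.
\end{equation}
Then
\begin{equation}\label{influence}
\|a^K\|\le S_K(\br)\define\frac{2\alpha}{N}\sum_{k=0}^{K-1}\rho^{(K-1-k)/2}\,\|\br^k\|_\Sigma.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:influence}.\end{proof}

\begin{remark}[\bf\small Role of the sum norm]
A Euclidean argument would give $\|\br^k\|/\sqrt N$ in place of $\|\br^k\|_\Sigma/N$. For an error at a single agent, this loses a factor $\sqrt N$, which would cancel the linear speedup. This is the reason for introducing $T_1$.
\end{remark}

\subsection{Linearized noise response}

Let $\bH\define\mathrm{blkdiag}\{H_i\}$, with $H_i$ from \eqref{modulus}. Define recursively
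\begin{equation}\label{zdef}
\bz^k\define-\alpha\big(\cG(\bv+\bH\bz)\big)^k,\qquad
\br^k\define\grad\bff(\bx^\star+\bz^k)-\grad\bff(\bx^\star)-\bH\bz^k.
\end{equation}
Thus $\bz^k$ is the disagreement that the actual noise would create if the gradients were affine and the centroid were held at $x^\star$. The vector $\br^k$ is the corresponding linearization error.

\begin{lemma}[\bf\small Linear part and remainder]\label{lem:linear}
Let $0<\alpha\le\bar\alpha_1$, and let the problem have modulus $\omega$.
\begin{enumerate}
\item[(a)] There are zero-mean $\cF^k$-measurable vectors $b^k$ with $b^0=0$, and vectors $m^k$ with $\Ex[m^k\mid\cF^k]=0$, such that
\begin{gather}
-\alpha\Big(\bar v^k+\frac1N\sum_iH_iz_i^k\Big)=m^k+\alpha(b^{k+1}-b^k),\label{gordin}\\
\Ex\|m^k\|^2\le\frac{4\alpha^2\sigma^2}{N},\qquad
\Ex\|b^k\|^2\le\frac{3T_1\sigma^2}{N}.\label{gordin_bounds}
\end{gather}
\item[(b)] If $\mu>0$, the remainder in \eqref{zdef} satisfies
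\begin{equation}\label{remainder}
\Ex\big[S_K(\br)^2\big]\le\frac{16}{\mu^2}\,\omega\big(34\alpha\sigma T_1^{3/2}\big)^2+\frac{16\alpha\sigma^2}{\mu N}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

For $\omega(r)=\beta r^2$, a direct estimate of the left side of \eqref{remainder} would need fourth moments of the noise. The proof avoids them by dominating $S_K(\br)$ with a supermartingale whose increments are Lipschitz in the individual noise vectors.

\section{Convergence results}

The initialization appears in our bounds through
\begin{equation}\label{Cdef}
C(\alpha)\define\|\bar x^0-x^\star\|^2+\frac{60\alpha LT}{N}\Big(\|\widehat\bx^0\|^2+\alpha^2T^2\|\grad\bff(\bx^\star)\|^2\Big),\qquad C_0\define C(\bar\alpha_1).
\end{equation}

\subsection{Strongly convex result}

\begin{theorem}[\bf\small Centroid error]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:v} hold with $\mu>0$, and let $K\ge0$.
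\begin{enumerate}
\item[(a)] If $0<\alpha\le1/(25LT^2)$, then
\begin{equation}\label{main_a}
\Ex\|\bar x^K-x^\star\|^2\le U_K\define(1-\mu\alpha)^KC(\alpha)+\frac{\alpha\sigma^2}{\mu N}+72\kappa\alpha^2T^3\sigma^2.
\end{equation}
\item[(b)] If $0<\alpha\le1/(100LT_1^2)$, then, for every modulus $\omega$ of the problem,
\begin{equation}\label{main_b}
\Ex\|\bar x^K-x^\star\|^2\le3(1-\mu\alpha)^KC(\alpha)+\frac{61\alpha\sigma^2}{\mu N}+\frac{48}{\mu^2}\,\omega\big(34\alpha\sigma T_1^{3/2}\big)^2.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The largest stepsize allowed by \cite[Theorem~1]{alghunaim2026} is below $1/(50\sqrt\kappa LT^2)$, so part (a) enlarges the range by a factor of at least $2\sqrt\kappa$. With exact gradients, accuracy $\varepsilon$ is reached in $\mathcal O(\kappa T^2\log(1/\varepsilon))$ iterations. For a fixed matrix, a bound of the type (a) is known \cite[Theorem~1]{acs2026}. Part (b) is our main result. Its stepsize condition does not involve $\omega$, so the algorithm benefits from the best modulus without knowing it.

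\begin{corollary}[\bf\small Transient rate and linear speedup]\label{cor:transient}
Let $\mu,\sigma>0$ and $K\ge1$. Put $\Lambda\define\ln\max\{e,\mu^2NKC_0/\sigma^2\}$ and take $\alpha=\min\{\bar\alpha_1,\Lambda/(\mu K)\}$. For every modulus $\omega$ of the problem,
\begin{align}
\Ex\|\bar x^K-x^\star\|^2\le{}&\frac{64\Lambda\sigma^2}{\mu^2NK}
+\min\bigg\{\frac{72\kappa\Lambda^2T^3\sigma^2}{\mu^2K^2},\ \frac{48}{\mu^2}\,\omega\Big(\frac{34\Lambda\sigma T_1^{3/2}}{\mu K}\Big)^2\bigg\}\nonumber\\
&+3C_0\exp\Big(-\frac{K}{100\kappa T_1^2}\Big).\label{rate}
\end{align}
Suppose that $\omega(r)=\beta r^{1+\nu}$ with $\beta\ge0$ and $\nu\in[0,1]$, and let $\chi\define\beta\sigma^\nu/\mu^{1+\nu}$. Then the error is $\widetilde{\mathcal O}(\sigma^2/(\mu^2NK))$ after $\widetilde{\mathcal O}(K_\star)$ iterations, where
\begin{equation}\label{Kstar}
K_\star\define\kappa T^2+\min\Big\{N\kappa T^3,\ \big(N\chi^2T^{3+3\nu}\big)^{1/(1+2\nu)}\Big\}.
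\end{equation}
Here $\widetilde{\mathcal O}$ hides only absolute constants and logarithmic factors.
\end{corollary}
\begin{proof}See Appendix~\ref{app:transient}.\end{proof}

The transient time \eqref{old_transient} is the same for all objectives. Up to logarithms, Corollary~\ref{cor:transient} replaces it as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Objectives & Network term in \eqref{rate} & Transient time\\
\hline
smooth and strongly convex & $K^{-2}$ & $N\kappa T^3$\\
with Lipschitz Hessians & $K^{-4}$ & $(\kappa+N^{1/3}\chi^{2/3})\,T^2$\\
quadratic & none & $\kappa T^2$\\
\hline
\end{tabular}
\end{center}

The individual iterates also contain the disagreement, which need not be small even for quadratics \cite{acs2026}. As usual, a final averaging phase removes it. The next result shows that $\widetilde{\mathcal O}(T)$ rounds suffice, so every agent attains the rate \eqref{rate}, up to a constant factor, with the same transient time.

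\begin{corollary}[\bf\small Consensus error]\label{cor:consensus}
Under the conditions of Theorem~\ref{thm:main}(a), $\frac1N\Ex\|\widehat\bx^K\|^2\le4U_K/(\alpha LT)$. If $J\ge T\big(3+\ln\frac{N}{\alpha L}\big)$, then $\bx^{\rm out}\define W_{K+J-1}\cdots W_K\bx^K$ satisfies
\[
\sum_{i=1}^N\Ex\|x_i^{\rm out}-\bar x^K\|^2\le(1-\mu\alpha)^KC(\alpha)+\frac{\alpha\sigma^2}{\mu N}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:consensus}.\end{proof}

When the sampled losses are themselves smooth and strongly convex, as with additive noise, the network term is entirely a bias. The variance is of centralized order for every objective.

\begin{corollary}[\bf\small Network-independent variance]\label{cor:variance}
Let $\mu>0$ and $0<\alpha\le\bar\alpha_1$. Suppose in addition that all samples $\xi_i^k$ are independent and that every $F_i(\cdot\,;\xi)$ is $L$-smooth and $\mu$-strongly convex. Then, for all $K$,
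\[
\Ex\|\bar x^K-\Ex\bar x^K\|^2\le\frac{4\alpha\sigma^2}{\mu N}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:variance}.\end{proof}

\subsection{Lower bounds}

Let $N$ be a multiple of four, let $T\ge100$, and let $P$ be the cyclic shift $(Px)_i=x_{i+1}$, with indices modulo $N$. Consider
\begin{equation}\label{hard_network}
W_k=W\define\theta P+(1-\theta)\Pi,\qquad\theta\define1-\frac1T.
\end{equation}
Here $\Psi(s+n,s)=\theta^n(P^n-\Pi)$. Hence Assumption~\ref{as:w} holds with $(\tau,\lambda)=(1,\theta)$, and \eqref{T1} holds with $T_1=T$. The assumption also holds with $(\tau,\theta^\tau)$ for every $\tau\le T$, which changes $\tau/(1-\lambda)$ by a factor of at most two.

\begin{theorem}[\bf\small Sharpness]\label{thm:lower}
Consider the network \eqref{hard_network} with $d=2$ and $0<\mu<L$.
\begin{enumerate}
\item[(a)] If $\alpha\ge36/(LT^2)$, there is a quadratic problem with exact gradients and a starting point for which $\|\bar x^k-x^\star\|\to\infty$.
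\item[(b)] Let $\kappa\ge10^7$, $\sigma>0$, $0<\alpha\le36/(LT^2)$ and $K\ge1/(\mu\alpha)$. Let $\omega$ be a modulus such that $\omega(r)/r$ is nondecreasing. There is a problem with modulus $\omega$, identical local objectives and additive Gaussian noise for which the iterates started at $\bx^0=\bx^\star$ satisfy
\begin{equation}\label{lower}
\Ex\|\bar x^K-x^\star\|^2\ge c\bigg(\frac{\alpha\sigma^2}{\mu N}+\min\Big\{\kappa\alpha^2T^3\sigma^2,\ \frac{\omega(\alpha\sigma T^{3/2})^2}{\mu^2}\Big\}\bigg),
\end{equation}
where $c\in(0,1)$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The problems in part (b) have $C(\alpha)=0$. For $\alpha\le\bar\alpha_1$, Theorem~\ref{thm:main} and \eqref{doubling} therefore match \eqref{lower} up to an absolute constant. We have not tried to optimize the numerical constants. The necessity of $T^3$ over the full smooth class was shown in \cite{acs2026}; the new point of \eqref{lower} is the joint dependence on $\omega$, $\kappa$ and $T$.

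\begin{corollary}[\bf\small The transient time is necessary]\label{cor:necessary}
Consider \eqref{hard_network} with $d=2$, $\kappa\ge10^7$, $\sigma>0$ and $\omega(r)=\beta r^{1+\nu}$, $\nu\in[0,1]$. Fix $K\ge1$, $A\ge1$ and $D>4\sigma\sqrt{A/N}/\mu$. Suppose that a stepsize $\alpha>0$ keeps the noiseless iterates bounded on all quadratic problems. Suppose also that it achieves
\[
\Ex\|\bar x^K-x^\star\|^2\le\frac{A\sigma^2}{\mu^2NK}
\]
on all problems with modulus $\omega$, identical local objectives, and a common starting point within distance $D$ of $x^\star$. Then $K\ge c'K_\star/A$ for an absolute constant $c'>0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:necessary}.\end{proof}

\subsection{Convex result}

For quadratic objectives, the network noise term also disappears without strong convexity.

\begin{theorem}[\bf\small Convex quadratics]\label{thm:convex}
Let Assumptions~\ref{as:f}--\ref{as:v} hold with $\mu=0$, and let every $f_i$ be quadratic. For $0<\alpha\le\bar\alpha_1$ and $K\ge1$,
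\[
\frac1K\sum_{k=0}^{K-1}\Ex\big[f(\bar x^k)-f(x^\star)\big]\le\frac{C_0}{\alpha K}+\frac{5\alpha\sigma^2}{N}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

For $C_0,\sigma>0$, the choice $\alpha=\min\{\bar\alpha_1,\sqrt{NC_0/(5\sigma^2K)}\}$ bounds the right side by $2\sigma\sqrt{5C_0/(NK)}+100LT_1^2C_0/K$. For fixed $L$, $\sigma$ and $C_0$, the transient time of the centroid is thus $\widetilde{\mathcal O}(NT^4)$. The convex result of \cite{alghunaim2026}, which covers all smooth convex objectives and includes the consensus error, gives $\mathcal O(N^3T^6)$.

\section{Conclusion and future directions}

For stepsizes up to order $1/(LT_1^2)$, a time-varying network changes the sensitivity of the centroid to gradient errors by at most a constant factor. The remaining effect of the noise comes from the nonlinearity of the local gradients at the scale $\alpha\sigma T^{3/2}$ of the disagreement. This gives the transient time \eqref{Kstar}, which no stable constant stepsize can improve by more than logarithmic factors.

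We do not know whether $T_1$ can be replaced by $T$ in Theorem~\ref{thm:main}(b); this would remove the factors of $\log N$. It would also be useful to have an analogue of Lemma~\ref{lem:influence} for random networks that contract only in expectation.

\appendix

\section{Auxiliary results}\label{app:aux}

We often use $\sum_{n\ge1}e^{-n/a}\le a$ for $a>0$, and $\sum_{n\ge0}\rho^n=1/(\mu\alpha)$ for $\mu>0$. Since $(1-t)^{-1}\le e^{2t}$ on $[0,\frac12]$ and $T_1\ge T\ge1$, we also have
\begin{equation}\label{rho}
\rho^{-1/2}\le e^{1/(25T)}\ \text{ if }\alpha\le\bar\alpha,\qquad
\rho^{-1/2}\le e^{1/(100T_1)}\ \text{ if }\alpha\le\bar\alpha_1.
\end{equation}
By Assumption~\ref{as:v}, distinct noise vectors $v_j^s$ are uncorrelated. Hence, for deterministic matrices $B_j^s$,
\begin{equation}\label{orth}
\Ex\Big\|\sum_{s,j}B_j^sv_j^s\Big\|^2\le\sigma^2\sum_{s,j}\|B_j^s\|_2^2.
\end{equation}
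All random sequences below are square integrable, by induction, because the gradients are Lipschitz.

\begin{proposition}[\bf\small Mixing bounds]\label{prop:mixing}
Inequality \eqref{T1} holds with $T_1=T(1+\frac12\ln N)$. For any admissible $T_1$ and $n=k-s\ge1$,
\begin{equation}\label{Gbounds}
\|G(k,s)\|_2\le6Te^{-n/(2T)},\qquad\|G(k,s)\|_1\le12T_1e^{-n/(2T_1)}.
\end{equation}
If $\alpha\le\bar\alpha$, then also
\begin{equation}\label{hbounds}
\|\bar x^0-x^\star\|^2+\frac{2\alpha L}{N}\sum_{k\ge0}\rho^{-1-k}\|\bh^k\|^2\le C(\alpha),\qquad
\frac{\|\bh^k\|^2}{N}\le\frac{\rho^kC(\alpha)}{5\alpha LT}.
\end{equation}
\end{proposition}

\begin{proof}
Doubly stochastic matrices are nonexpansive. Splitting a product of length $n=k-s\ge0$ into windows therefore gives
\begin{equation}\label{Psi2}
\|\Psi(k,s)\|_2\le\lambda^{\lfloor n/\tau\rfloor}\le e^{-(1-\lambda)\lfloor n/\tau\rfloor}\le e^{1-n/T}.
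\end{equation}
As a difference of two column-stochastic matrices, $\Psi(k,s)$ has $\|\Psi(k,s)\|_1\le2$. Also $\|\Psi(k,s)\|_1\le t\define\sqrt Ne^{1-n/T}$. With $\eta=(1+\frac12\ln N)^{-1}\le1$, we get $\min\{2,t\}\le2t^\eta=2e^{1-\eta n/T}$. This proves the first claim.

Since $ne^{1-n/(2T)}\le2T$, we have $ne^{1-n/T}\le2Te^{-n/(2T)}$. Applying this to both terms of \eqref{kernel} gives $\|G(k,s)\|_2\le2(1+\sqrt e)Te^{-n/(2T)}\le6Te^{-n/(2T)}$. The same calculation, starting from \eqref{T1}, gives the second bound in \eqref{Gbounds}.

Let $B_0=\frac1N(\|\widehat\bx^0\|^2+\alpha^2T^2\|\grad\bff(\bx^\star)\|^2)$. The same inequalities give
\[
\|\bh^k\|\le e^{-k/(2T)}\big(e\|\widehat\bx^0\|+2\alpha T\|\grad\bff(\bx^\star)\|\big),
\]
so $\|\bh^k\|^2\le12NB_0e^{-k/T}$ by Cauchy--Schwarz. By \eqref{rho}, $e^{-1/T}\le\rho$ and
\[
\sum_{k\ge0}\rho^{-1-k}e^{-k/T}\le\frac{25}{24}\sum_{k\ge0}e^{-3k/(4T)}\le\frac{25}{24}\Big(1+\frac{4T}3\Big)\le\frac{5T}2.
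\]
Both parts of \eqref{hbounds} follow, since $C(\alpha)=\|\bar x^0-x^\star\|^2+60\alpha LTB_0$.
\end{proof}

\begin{proposition}[\bf\small Secant matrices]\label{prop:secant}
Let $\phi$ be $L$-smooth and $\mu$-strongly convex. For any $x,x'$, there is a symmetric matrix $\mu I\preceq M\preceq LI$ with $\grad\phi(x)-\grad\phi(x')=M(x-x')$.
\end{proposition}

\begin{proof}
Let $h=x-x'$ and $g=\grad\phi(x)-\grad\phi(x')$. The standard inequality $(L+\mu)\langle g,h\rangle\ge\mu L\|h\|^2+\|g\|^2$ \cite[Theorems~2.1.5 and 2.1.12]{nesterov2004} is equivalent to $\|g-\frac{L+\mu}2h\|\le\frac{L-\mu}2\|h\|$. Hence $g-\frac{L+\mu}2h=tQh$, where $0\le t\le\frac{L-\mu}2$ and $Q$ is a reflection or the identity. Take $M=\frac{L+\mu}2I+tQ$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\begin{proof}
Fix $k$. Put $\ba=\one\otimes a^k$ and $\be=\ba+\bw^k-\alpha(\cG\bp)^k$, so that $\bp^k=\bM_k\be$. Since $\bM_k^2\preceq L\bM_k$,
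\begin{align*}
2N\langle a^k,\bar p^k\rangle
&=\|\ba\|_{\bM_k}^2+\|\be\|_{\bM_k}^2-\|\be-\ba\|_{\bM_k}^2\\
&\ge\|\ba\|_{\bM_k}^2+\frac1L\|\bp^k\|^2-2L\|\bw^k\|^2-2L\alpha^2\|(\cG\bp)^k\|^2.
\end{align*}
Together with $\|\bar p^k\|^2\le\|\bp^k\|^2/N$, this gives
\begin{equation}\label{onestep}
\|a^k-\alpha\bar p^k\|^2\le\|a^k\|^2-\frac\alpha N\|\ba\|_{\bM_k}^2+\frac{2\alpha L}N\|\bw^k\|^2-\frac{\alpha}{NL}Z_k,
\end{equation}
where $Z_k\define(1-\alpha L)\|\bp^k\|^2-2\alpha^2L^2\|(\cG\bp)^k\|^2$. We have $\|\ba\|_{\bM_k}^2\ge\mu N\|a^k\|^2$, and $m^k$ is uncorrelated with $a^k-\alpha\bar p^k$. Therefore
\begin{equation}\label{onestep2}
\Ex\|a^{k+1}\|^2\le\rho\,\Ex\|a^k\|^2+\Ex\|m^k\|^2+\frac{2\alpha L}N\Ex\|\bw^k\|^2-\frac\alpha{NL}\Ex Z_k.
\end{equation}

Let $\gamma_n=6Te^{-n/(2T)}$. Then $\sum_{n\ge1}\gamma_n\le12T^2$. Since $\rho^{-1}\le e^{1/(4T)}$ by \eqref{rho}, also $\sum_{n\ge1}\gamma_n\rho^{-n}\le24T^2$. By \eqref{Gbounds} and Cauchy--Schwarz,
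\[
\sum_{k<K}\rho^{-k}\|(\cG\bp)^k\|^2\le12T^2\sum_{k<K}\sum_{s<k}\rho^{-k}\gamma_{k-s}\|\bp^s\|^2\le288T^4\sum_{s<K}\rho^{-s}\|\bp^s\|^2.
\]
Because $1-\alpha L-576\alpha^2L^2T^4\ge\frac{24}{25}-\frac{576}{625}>0$, it follows that $\sum_{k<K}\rho^{-k}Z_k\ge0$. Iterating \eqref{onestep2} and dropping this sum proves \eqref{energy}. If $\mu=0$ and $\bM_k=\bH$, then $\rho=1$, and we keep the second term on the right of \eqref{onestep} when summing.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:influence}}\label{app:influence}

\begin{proof}
We first propagate the errors with the centroid held fixed. Define recursively $\bq^k=\br^k-\alpha\bM_k(\cG\bq)^k$. By \eqref{Gbounds} and \eqref{rho}, for every $s$,
\[
\alpha L\sum_{k>s}\rho^{-(k-s)/2}\|G(k,s)\|_1\le48\alpha LT_1^2\le\frac12.
\]
Take the norm $\|\cdot\|_\Sigma$ in the definition of $\bq^k$, multiply by $\rho^{-k/2}$, and sum. After rearranging,
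\begin{equation}\label{qbound}
\sum_{k<K}\rho^{-k/2}\|\bq^k\|_\Sigma\le2\sum_{k<K}\rho^{-k/2}\|\br^k\|_\Sigma.
\end{equation}

The difference $\tilde\bp=\bp-\bq$ satisfies
\[
a^{k+1}=a^k-\frac\alpha N\sum_i\tilde p_i^k-\alpha\bar q^k,\qquad
\tilde\bp^k=\bM_k\big(\one\otimes a^k-\alpha(\cG\tilde\bp)^k\big).
\]
For the given matrices $\bM_k$, this is a linear recursion with zero initial state and inputs $\bar q^0,\bar q^1,\dots$. Hence $a^K=\sum_{s<K}a_{[s]}^K$, where $(a_{[s]},\tilde\bp_{[s]})$ is the response to the input $\bar q^s$ alone.

This response vanishes up to time $s$, and $a_{[s]}^{s+1}=-\alpha\bar q^s$. From time $s+1$ on, it obeys \eqref{abstract} with $\bw=0$ and $m=0$ for the shifted network $\{W_{s+1+k}\}_{k\ge0}$. That network satisfies Assumption~\ref{as:w} with the same parameters. Lemma~\ref{lem:energy} thus gives
\[
\|a_{[s]}^K\|\le\rho^{(K-1-s)/2}\alpha\|\bar q^s\|\le\frac\alpha N\rho^{(K-1-s)/2}\|\bq^s\|_\Sigma.
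\]
Summing over $s$ and using \eqref{qbound} proves \eqref{influence}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\begin{proof}
By \eqref{zdef}, $\bz^k=\sum_{s<k}\bA(k,s)\bv^s$, where the deterministic matrices $\bA(k,s)$ satisfy
\[
\bA(k,s)=-\alpha G(k,s)-\alpha\sum_{s<t<k}G(k,t)\bH\bA(t,s).
\]
We claim that
\begin{equation}\label{Abound}
\|\bA(k,s)\|_\Sigma\le24\alpha T_1e^{-(k-s)/(4T_1)}.
\end{equation}
Indeed, if this holds for all smaller values of $k-s$, then \eqref{Gbounds} gives
\[
\|\bA(k,s)\|_\Sigma\le\alpha T_1e^{-(k-s)/(4T_1)}\Big(12+24\cdot12\alpha LT_1\sum_{n\ge1}e^{-n/(4T_1)}\Big).
\]
The bracket is at most $12+24\cdot48\alpha LT_1^2\le24$, which proves the claim by induction.

\medskip
\noindent{\bfseries\small Part (a).} For $k>s$, define
\[
B_j(k,s)\define\frac1N\sum_iH_iA_{ij}(k,s),\qquad D_j(k,s)\define\sum_{t\ge k}B_j(t,s).
\]
Then $\frac1N\sum_iH_iz_i^k=\sum_{s<k}\sum_jB_j(k,s)v_j^s$. Since $\|B_j(t,s)\|_2\le\frac LN\|\bA(t,s)\|_\Sigma$, the bound \eqref{Abound} gives
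\begin{equation}\label{Dbound}
\|D_j(k,s)\|_2\le\frac{96\alpha LT_1^2}{N}e^{-(k-s-1)/(4T_1)}\le\frac1Ne^{-(k-s-1)/(4T_1)}.
\end{equation}
Set
\[
b^k\define\sum_{s<k}\sum_jD_j(k,s)v_j^s,\qquad
m^k\define-\alpha\sum_j\Big(\frac1NI+D_j(k+1,k)\Big)v_j^k.
\]
Because $D_j(k+1,s)-D_j(k,s)=-B_j(k,s)$, we have
\[
b^{k+1}-b^k=\sum_jD_j(k+1,k)v_j^k-\frac1N\sum_iH_iz_i^k.
\]
This is \eqref{gordin}. The bounds \eqref{gordin_bounds} follow from \eqref{orth}, \eqref{Dbound} and $\sum_{n\ge0}e^{-n/(2T_1)}\le3T_1$.

\medskip
\noindent{\bfseries\small Part (b).} Let $\psi(t)\define\min\{\omega(\sqrt t),L\sqrt t\}$. This function is concave and nondecreasing, with $\psi(0)=0$. By Proposition~\ref{prop:secant}, $r_i^k=(M-H_i)z_i^k$ with $\|M-H_i\|_2\le L$. Together with \eqref{modulus}, this gives $\|r_i^k\|\le\psi(\|z_i^k\|^2)$. For $0\le t<t'$, concavity yields
\[
\psi(t')-\psi(t)\le\frac{\psi(t')}{t'}(t'-t)\le\frac{L(t'-t)}{\sqrt{t'}}\le2L\big(\sqrt{t'}-\sqrt t\big).
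\]
Hence $z\mapsto\psi(\|z\|^2+t)$ is $2L$-Lipschitz for every $t\ge0$.

Number the pairs $(s,j)$, $0\le s<K$, $1\le j\le N$, in lexicographic order by $l=1,\dots,NK$. If $l$ corresponds to $(s,j)$, write $v_{(l)}=v_j^s$ and $A_{kil}=A_{ij}(k,s)$, with $A_{kil}=0$ for $s\ge k$. Thus $z_i^k=\sum_lA_{kil}v_{(l)}$. Let $\cH_l$ be the $\sigma$-field generated by the first $l$ samples. The conditional independence in Assumption~\ref{as:v} gives
\[
\Ex[v_{(l)}\mid\cH_{l-1}]=0,\qquad\Ex[\|v_{(l)}\|^2\mid\cH_{l-1}]\le\sigma^2.
\]
With $\pi_k\define\frac{2\alpha}N\rho^{(K-1-k)/2}$, define
\[
Y_l\define\sum_{k<K}\pi_k\sum_i\psi\bigg(\Big\|\sum_{l'\le l}A_{kil'}v_{(l')}\Big\|^2+\sigma^2\sum_{l'>l}\|A_{kil'}\|_2^2\bigg).
\]
Then $Y_0$ is deterministic and $S_K(\br)\le Y_{NK}$. Given $\cH_{l-1}$, the mean of each argument of $\psi$ in $Y_l$ is at most the corresponding argument in $Y_{l-1}$. Jensen's inequality therefore gives
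\begin{equation}\label{super}
0\le\Ex[Y_l\mid\cH_{l-1}]\le Y_{l-1}.
\end{equation}

Given $\cH_{l-1}$, the variable $Y_l$ is a Lipschitz function of $v_{(l)}$. By \eqref{Abound} and \eqref{rho}, its Lipschitz constant is at most
\[
2L\sum_{s<k<K}\pi_k\|\bA(k,s)\|_\Sigma
\le48\alpha LT_1\pi_s\sum_{n\ge1}e^{-6n/(25T_1)}
\le200\alpha LT_1^2\pi_s\le2\pi_s.
\]
Comparing with the value at $v_{(l)}=0$ shows that the conditional variance of $Y_l$ is at most $4\pi_s^2\sigma^2$. With \eqref{super}, this gives $\Ex Y_l^2\le\Ex Y_{l-1}^2+4\pi_s^2\sigma^2$. Summing over $l$,
\begin{equation}\label{Ysq}
\Ex Y_{NK}^2\le Y_0^2+4N\sigma^2\sum_{s<K}\pi_s^2\le Y_0^2+\frac{16\alpha\sigma^2}{\mu N}.
\end{equation}

It remains to bound $Y_0$. Since $\sum_i\|A_{ij}(k,s)\|_2^2\le\|\bA(k,s)\|_\Sigma^2$ for every $j$,
\[
\frac1N\sum_i\sum_l\|A_{kil}\|_2^2\le\sum_{s<k}\|\bA(k,s)\|_\Sigma^2\le1152\alpha^2T_1^3\le34^2\alpha^2T_1^3.
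\]
Moreover, $N\sum_k\pi_k\le2\alpha/(1-\sqrt\rho)\le4/\mu$. Jensen's inequality over $i$ now gives $Y_0\le\frac4\mu\,\omega(34\alpha\sigma T_1^{3/2})$. Inserting this into \eqref{Ysq} proves \eqref{remainder}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\delta^k\define\bar x^k-x^\star$.

\medskip
\noindent{\bfseries\small Part (a).} By Lemma~\ref{lem:dynamics} and \eqref{secant}, the system \eqref{abstract} holds with
\[
a^k=\delta^k,\qquad\bp^k=\bu^k,\qquad m^k=-\alpha\bar v^k,\qquad\bw^k=\bh^k-\alpha(\cG\bv)^k.
\]
By \eqref{orth} and \eqref{Gbounds}, we have $\Ex\|m^k\|^2\le\alpha^2\sigma^2/N$ and
\begin{equation}\label{wbound}
\Ex\|\bw^k\|^2=\|\bh^k\|^2+\alpha^2\Ex\|(\cG\bv)^k\|^2\le\|\bh^k\|^2+36N\alpha^2T^3\sigma^2.
\end{equation}
Substituting into \eqref{energy} and using \eqref{hbounds} gives \eqref{main_a}.

\medskip
\noindent{\bfseries\small Part (b).} Let $\bz^k,\br^k$ be as in \eqref{zdef}, and let $b^k,m^k$ be as in Lemma~\ref{lem:linear}. Define
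\[
\bp^k\define\bu^k-\bH\bz^k,\qquad
\Phi_k(\be)\define\grad\bff(\bx^\star+\bz^k+\be)-\grad\bff(\bx^\star+\bz^k).
\]
By \eqref{dynamics} and \eqref{zdef}, $\bx^k=\bx^\star+\bz^k+\one\otimes\delta^k+\bh^k-\alpha(\cG\bp)^k$. Using also \eqref{gordin}, we obtain
\begin{subequations}\label{split}
\begin{align}
\delta^{k+1}&=\delta^k-\alpha\bar p^k+m^k+\alpha(b^{k+1}-b^k),\\
\bp^k&=\Phi_k\big(\one\otimes\delta^k+\bh^k-\alpha(\cG\bp)^k\big)+\br^k.
\end{align}
\end{subequations}
Let $(\tilde\delta^k,\tilde\bp^k)$ solve \eqref{split} with the term $\br^k$ deleted, with $\tilde\delta^0=\delta^0$ and the same $\Phi_k$, $m^k$ and $b^k$. These variables are $\cF^k$-measurable.

Fix a sample path. By \eqref{secant}, the differences $\delta^k-\tilde\delta^k$ and $\bp^k-\tilde\bp^k$ satisfy \eqref{forced}. Lemma~\ref{lem:influence} gives
\[
\|\delta^K-\tilde\delta^K\|\le S_K(\br).
\]

Next let $a^k\define\tilde\delta^k-\alpha b^k$. Since $\Phi_k(0)=0$, \eqref{secant} shows that $(a^k,\tilde\bp^k)$ satisfies \eqref{abstract} with $\bw^k=\bh^k+\alpha\one\otimes b^k$. As $b^k$ has mean zero and $\alpha LT_1\le1/100$, the bounds \eqref{gordin_bounds} give
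\begin{equation}\label{inputs}
\Ex\|m^k\|^2+\frac{2\alpha L}N\Ex\|\bw^k\|^2\le\frac{2\alpha L}N\|\bh^k\|^2+\frac{4.06\,\alpha^2\sigma^2}N,
\qquad
\alpha^2\Ex\|b^k\|^2\le\frac{0.03\,\alpha\sigma^2}{LN}.
\end{equation}
By Lemma~\ref{lem:energy} and \eqref{hbounds}, $\Ex\|a^K\|^2\le\rho^KC(\alpha)+4.06\,\alpha\sigma^2/(\mu N)$. Finally,
\[
\|\delta^K\|^2\le3\|a^K\|^2+3\alpha^2\|b^K\|^2+3S_K(\br)^2.
\]
Take expectations and use \eqref{remainder}. Since $3(4.06+0.03+16)\le61$, this proves \eqref{main_b}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:transient}}\label{app:transient}

\begin{proof}
Both parts of Theorem~\ref{thm:main} apply, and $C(\alpha)\le C_0$. Considering the two possible values of $\alpha$ gives
\[
\rho^KC(\alpha)\le C_0e^{-\mu\alpha K}\le C_0\exp\Big(-\frac K{100\kappa T_1^2}\Big)+\frac{\sigma^2}{\mu^2NK}.
\]
In the other terms, we use $\alpha\le\Lambda/(\mu K)$ and the monotonicity of $\omega$. Since $\Lambda\ge1$, this proves \eqref{rate}.

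The last term of \eqref{rate} is at most $3\sigma^2/(\mu^2NK)$ once $K\ge100\kappa T_1^2\Lambda$. As $\Lambda$ is logarithmic in $K$, this holds after $\widetilde{\mathcal O}(\kappa T^2)$ iterations. For $\omega(r)=\beta r^{1+\nu}$, the middle term equals, up to constants and logarithms,
\begin{equation}\label{middle}
\frac{\sigma^2}{\mu^2}\min\Big\{\frac{\kappa T^3}{K^2},\ \frac{\chi^2T^{3+3\nu}}{K^{2+2\nu}}\Big\}.
\end{equation}
This is at most $\sigma^2/(\mu^2NK)$ exactly when $K$ is at least the minimum in \eqref{Kstar}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:consensus}}\label{app:consensus}

\begin{proof}
Let $X_k\define(\frac1N\Ex\|\widehat\bx^k\|^2)^{1/2}$ and $\vartheta\define2/\sqrt{\alpha LT}\ge10$. We show by induction that $X_k\le\vartheta\sqrt{U_k}$.

We have $\widehat\bx^k=\bw^k-\alpha(\cG\bu)^k$, with $\bw^k$ as in \eqref{wbound}. By \eqref{hbounds} and \eqref{wbound},
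\[
\frac1N\Ex\|\bw^k\|^2\le\frac{U_k}{5\alpha LT}=\frac{\vartheta^2U_k}{20}.
\]
For $s<k$, the induction hypothesis, \eqref{main_a} and $U_s\le\rho^{s-k}U_k$ give
\[
\Big(\frac1N\Ex\|\bu^s\|^2\Big)^{1/2}\le L\big(\sqrt{U_s}+X_s\big)\le1.1\,L\vartheta\rho^{(s-k)/2}\sqrt{U_k}.
\]
By \eqref{Gbounds} and \eqref{rho}, $\alpha L\sum_{s<k}\|G(k,s)\|_2\,\rho^{(s-k)/2}\le6\alpha LT\cdot\frac{50T}{23}\le\frac{12}{23}$. Minkowski's inequality now yields
\[
X_k\le\Big(\frac1{\sqrt{20}}+1.1\cdot\frac{12}{23}\Big)\vartheta\sqrt{U_k}\le\vartheta\sqrt{U_k}.
\]

Let $U'=\rho^KC(\alpha)+\alpha\sigma^2/(\mu N)$. Since $72\alpha LNT^3\le3NT$, we have $U_K\le4NTU'$. Averaging preserves the centroid, so \eqref{Psi2} gives
\[
\sum_i\Ex\|x_i^{\rm out}-\bar x^K\|^2\le e^{2-2J/T}\,\frac{4NU_K}{\alpha LT}\le16e^{-4}\alpha L\,U'\le U'.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:variance}}\label{app:variance}

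\begin{proof}
We use the Efron--Stein inequality \cite[Theorem~3.1]{boucheron2013}. It states that a square-integrable function $Z$ of independent variables satisfies $\mathrm{Var}(Z)\le\frac12\sum_l\Ex(Z-Z_l')^2$, where $Z_l'$ is obtained by replacing the $l$th variable with an independent copy.

Run the algorithm a second time with only $\xi_j^s$ replaced. Let $a^k$ be the difference of the two centroids, and let $\bp^k$ be the difference of the stacked stochastic gradients. By Lemma~\ref{lem:dynamics}, the two iterates differ by $\one\otimes a^k-\alpha(\cG\bp)^k$. Proposition~\ref{prop:secant}, applied to the sampled losses, shows that \eqref{forced} holds, with $r_j^s$ as the only nonzero block of $\br$. This block is the difference of two conditionally independent stochastic gradients at $x_j^s$, so $\Ex\|r_j^s\|^2\le2\sigma^2$. By Lemma~\ref{lem:influence},
\[
\Ex\|a^K\|^2\le\frac{8\alpha^2\sigma^2}{N^2}\rho^{K-1-s}.
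\]
Apply the Efron--Stein inequality to each coordinate of $\bar x^K$, and sum over $j$ and $s<K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of part (a)]
Identify $\real^2$ with $\mathbb C$. Take $f_i(x)=\frac{h_i}2\|x\|^2+\langle c_i,x\rangle$ with $h_i\in[\mu,L]$ and $\sum_ic_i=0$, so that $x^\star=0$. We choose all data to be $4$-periodic in $i$, which reduces the recursion to the case $N=4$. With $H=\mathrm{diag}(h_i)$, the recursion \eqref{xy} iterates the linear map
\[
\mathcal A_H(x,y)=\big(W(x-\alpha y-\alpha Hx),\ Wy+(W-I)Hx\big)
\]
on $\{(x,y)\in\mathbb C^4\times\mathbb C^4:\bar y=0\}$. Since $y^0=(c_i)$, every point of this space is a possible initial state. It suffices to find an eigenvector with $\bar x\ne0$ whose eigenvalue satisfies $|\zeta|>1$.

First take $H=LI$, and put $\gamma=\alpha L$. The three nonconstant Fourier vectors are eigenvectors of $W$, with eigenvalues $w\in\{\mathrm i\theta,-\theta,-\mathrm i\theta\}$. On each such mode, the characteristic equation of $\mathcal A_{LI}$ is
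\begin{equation}\label{char}
\zeta^2-(2-\gamma)w\zeta+w^2-\gamma w=0.
\end{equation}
Let $w=\mathrm i\theta$. If $\gamma>1/4$, the product of the roots has modulus $\theta\sqrt{\theta^2+\gamma^2}>1$, because $\theta\ge0.99$. If $\gamma\le1/4$, substitute $\zeta=w(1+\eta)$ to get $\eta^2+\gamma\eta+\gamma(1+\mathrm i/\theta)=0$. Thus
\[
\eta=-\frac\gamma2\pm\sqrt{-X-\mathrm iY},\qquad X=\gamma-\frac{\gamma^2}4\in[0,\gamma],\qquad Y=\frac\gamma\theta\ge\gamma.
\]
One of the square roots has real part
\[
\Big(\frac{\sqrt{X^2+Y^2}-X}{2}\Big)^{1/2}\ge\Big(\frac{(\sqrt2-1)\gamma}2\Big)^{1/2}\ge0.45\sqrt\gamma.
\]
For this root, $\mathrm{Re}\,\eta\ge\sqrt\gamma/5\ge1.2/T$, and so $|\zeta|\ge(1-1/T)(1+1.2/T)>1$. In both cases, $\mathcal A_{LI}$ has an eigenvalue outside the unit disc.

By continuity, the same is true for $H=\mathrm{diag}(L-\varepsilon,L,L,L)$ when $\varepsilon\in(0,L-\mu)$ is small. Let $\zeta$ be such an eigenvalue, with eigenvector $(x,y)$, and suppose that $\bar x=0$. Averaging the first component of the eigenvalue equation gives $\zeta\bar x=(1-\gamma)\bar x+\alpha\varepsilon x_1/4$, so $x_1=0$. Hence $Hx=Lx$, and $(x,y)$ is an eigenvector of $\mathcal A_{LI}$ with no constant mode.

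Every mode present in $(x,y)$ must satisfy \eqref{char}. As a quadratic in $w$, that equation has two roots whose product is $\zeta^2$. At most one of them lies in the unit disc, so only one mode is present. Fourier vectors have no zero entry, and therefore $x_1=0$ forces $x=0$. The first component then gives $Wy=0$, and $y=0$ because $W$ is invertible. This contradiction shows that $\bar x\ne0$.
\end{proof}

\begin{proof}[Proof of part (b)]
We construct one problem for each of the two terms in \eqref{lower}; the one with the larger error proves the claim. Write $x=(p,q)\in\real^2$. In both problems $x^\star=0$ and $F_i(x;\xi)=f(x)+\xi p$, where the samples are independent $\mathcal N(0,\sigma^2)$ variables.

For $f(x)=\frac\mu2\|x\|^2$, which has every modulus, we have $\bar x^{k+1}=\rho\bar x^k-\alpha\bar v^k$. Hence
\[
\Ex\|\bar x^K\|^2=\frac{\alpha^2\sigma^2}N\,\frac{1-\rho^{2K}}{1-\rho^2}\ge\frac{1-e^{-2}}2\,\frac{\alpha\sigma^2}{\mu N}.
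\]

For the second term, set
\[
\ell\define\frac L{10^6},\qquad R\define\frac{\alpha\sigma T^{3/2}}7,\qquad
\varepsilon\define\min\Big\{\omega(R),\frac{R\sqrt{\mu\ell}}{10}\Big\},\qquad B\define\frac{4\varepsilon}\mu.
\]
The hypotheses give $\ell\ge10\mu$ and $12\alpha\ell T^2\le10^{-3}$. By \eqref{doubling}, $\varepsilon^2/\mu^2$ is at least an absolute constant times the minimum in \eqref{lower}. We may therefore assume $\varepsilon>0$, and it suffices to construct a problem with $\Ex\bar q^K\ge\varepsilon/(32\mu)$. Take
\[
f(p,q)=\frac\ell2p^2+\mu q^2-\varphi(p,q),\qquad
\varphi(p,q)\define\varepsilon B\sin\frac qB\,\Big(1-\cos\frac pR\Big).
\]
The noise will spread the agents in the $p$ direction, and $\varphi$ will convert this spread into a drift in the $q$ direction.

\medskip
\noindent{\bfseries\small Step 1: the function is admissible.} The second derivatives satisfy
\[
|\varphi_{pp}|\le\frac{\varepsilon B}{R^2}\le\frac\ell{25},\qquad
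|\varphi_{qq}|\le\frac{2\varepsilon}B=\frac\mu2,\qquad
|\varphi_{pq}|\le\frac\varepsilon R\le\frac{\sqrt{\mu\ell}}{10}.
\]
Hence $|h^\top\grad^2\varphi\,h|\le0.06\,\ell h_1^2+\mu h_2^2$, and so $\mu I\preceq\grad^2f\preceq LI$. The first derivatives are
\[
\varphi_p=\frac{\varepsilon B}R\sin\frac qB\sin\frac pR,\qquad
\varphi_q=\varepsilon\cos\frac qB\,\Big(1-\cos\frac pR\Big).
\]
In particular, $x^\star=0$, $|\varphi_p|\le\ell R/25$ and $|\varphi_q|\le2\varepsilon$. Using $|\sin t|\le\min\{1,|t|\}$ and $1-\cos t\le\min\{|t|,t^2\}$, we also get, with $r=\|(p,q)\|$,
\[
\|\grad\varphi(p,q)\|\le\omega(R)\min\Big\{\frac rR,\frac{r^2}{R^2}\Big\}\le\omega(r).
\]
The last step uses \eqref{doubling} for $r\le R$ and the monotonicity of $\omega(r)/r$ for $r\ge R$. So the problem has modulus $\omega$, with $H_i=\mathrm{diag}(\ell,2\mu)$.

\medskip
\noindent{\bfseries\small Step 2: the first coordinates spread out.} Let $p^k,q^k,\xi^k\in\real^N$ collect the coordinates and samples of the agents. Let $\varphi_p^k,\varphi_q^k\in\real^N$ collect the partial derivatives of $\varphi$ at their iterates. We apply Lemma~\ref{lem:dynamics} to each coordinate, with $\bh^k=0$.

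The centroid obeys $\bar p^{k+1}=(1-\alpha\ell)\bar p^k+\alpha\bar\varphi_p^k-\alpha\bar\xi^k$. Therefore
\[
|\bar p^k-\Gamma_0^k|\le\frac R{25},\qquad\Gamma_0^k\define-\alpha\sum_{s<k}(1-\alpha\ell)^{k-1-s}\bar\xi^s.
\]
Since $G(k,s)\one=0$, the disagreement is $\widehat p^k=\Gamma^k+\Delta^k$, where
\[
\Gamma^k\define-\alpha(\cG\xi)^k,\qquad\Delta^k\define-\alpha\big(\cG(\ell\widehat p-\varphi_p)\big)^k.
\]
Write $\|Z\|_*\define(\frac1N\Ex\|Z\|^2)^{1/2}$. As in \eqref{wbound}, $\|\Gamma^k\|_*\le6\alpha\sigma T^{3/2}=42R$. By \eqref{Gbounds} and induction,
\[
\|\Delta^k\|_*\le12\alpha\ell T^2\Big(42R+\frac R{20}+\frac R{25}\Big)\le\frac R{20}.
\]

The matrix $G(s+n,s)$ is circulant. For each $N$th root of unity $\zeta\ne1$, it has an eigenvalue of modulus $|n\theta^n\zeta-(n-1)\theta^{n-1}|$. This is at least $n\theta^n$ when $\mathrm{Re}\,\zeta\le0$, which holds for at least $N/2$ of the roots. Every row therefore has squared norm at least $n^2\theta^{2n}/2$. For $n\le T+1$, we have $\theta^{2n}\ge e^{-2(T+1)/(T-1)}\ge1/8$. Consequently, for $k\ge\lceil T\rceil$ and every agent $i$,
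\[
\mathrm{Var}(\Gamma_i^k)\ge\frac{\alpha^2\sigma^2}{16}\sum_{n=1}^{\lceil T\rceil}n^2\ge\frac{\alpha^2\sigma^2T^3}{48}\ge R^2.
\]
The variables $\Gamma_0^k$ and $\Gamma_i^k$ are jointly Gaussian, and they are uncorrelated because $G(k,s)\one=0$. Their sum is thus a centered Gaussian variable with variance at least $R^2$, so $\Ex\cos((\Gamma_0^k+\Gamma_i^k)/R)\le e^{-1/2}$. Since the cosine is $1$-Lipschitz,
\begin{equation}\label{spread}
\frac1N\sum_i\Ex\cos\frac{p_i^k}R\le e^{-1/2}+\frac1{25}+\frac1{20}\le\frac34\qquad\text{for }k\ge\lceil T\rceil.
\end{equation}

\medskip
\noindent{\bfseries\small Step 3: the second coordinate drifts.} We have
\[
\bar q^{k+1}=(1-2\mu\alpha)\bar q^k+\alpha\bar\varphi_q^k,\qquad
\widehat q^k=-\alpha\big(\cG(2\mu\widehat q-\varphi_q)\big)^k.
\]
The first equation gives $|\bar q^k|\le\varepsilon/\mu$. A circulant matrix has equal absolute row and column sums, so \eqref{Gbounds} gives $\sum_s\|G(k,s)\|_\infty\le24T^2$. By induction, the second equation yields $\|\widehat q^k\|_\infty\le24\alpha T^2\cdot4\varepsilon\le\varepsilon/\mu$.

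Thus $|q_i^k|\le B/2$ on every sample path, and $\cos(q_i^k/B)\ge1/2$. It follows that $\bar\varphi_q^k\ge0$ for all $k$. By \eqref{spread}, $\Ex\bar\varphi_q^k\ge\varepsilon/8$ for $k\ge\lceil T\rceil$. Since $K\ge1/(\mu\alpha)\ge2\lceil T\rceil$,
\[
\Ex\bar q^K\ge\frac\varepsilon{16\mu}\Big(1-(1-2\mu\alpha)^{K-\lceil T\rceil}\Big)\ge\frac{(1-e^{-1})\varepsilon}{16\mu}\ge\frac\varepsilon{32\mu}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:necessary}}\label{app:necessary}

\begin{proof}
By Theorem~\ref{thm:lower}(a), $\alpha<36/(LT^2)$, and in particular $\mu\alpha\le1/2$. Suppose that $\mu\alpha K<1$. The noiseless problem $f_i(x)=\frac\mu2\|x\|^2$, started at distance $D$, then has error
\[
\rho^{2K}D^2\ge4^{-2\mu\alpha K}D^2\ge\frac{D^2}{16}>\frac{A\sigma^2}{\mu^2NK}.
\]
This contradicts the hypothesis. Hence $\alpha\ge1/(\mu K)$, which implies $K\ge\kappa T^2/36$.

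Theorem~\ref{thm:lower}(b) now applies. Since $\alpha\ge1/(\mu K)$, some admissible problem has error at least $c$ times \eqref{middle}. It follows that $K\ge(c/A)N\kappa T^3$ or $K^{1+2\nu}\ge(c/A)N\chi^2T^{3+3\nu}$. As $c/A\le1$, in either case $K$ is at least $c/A$ times the minimum in \eqref{Kstar}. Averaging the two lower bounds on $K$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
Take $H_i=\grad^2f_i$. The derivations of \eqref{split} and \eqref{inputs} do not use $\mu>0$, and here $\br^k=0$ and $\Phi_k(\be)=\bH\be$. Thus $a^k=\delta^k-\alpha b^k$ satisfies \eqref{abstract} with $\bM_k=\bH$ and $\bw^k=\bh^k+\alpha\one\otimes b^k$. The last statement of Lemma~\ref{lem:energy}, together with \eqref{hbounds} and \eqref{inputs}, gives
\[
\frac1{NK}\sum_{k<K}\Ex\|\one\otimes a^k\|_{\bH}^2\le\frac{C_0}{\alpha K}+\frac{4.06\,\alpha\sigma^2}N.
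\]
Moreover,
\[
f(\bar x^k)-f(x^\star)=\frac1{2N}\|\one\otimes\delta^k\|_{\bH}^2\le\frac1N\|\one\otimes a^k\|_{\bH}^2+L\alpha^2\|b^k\|^2.
\]
By \eqref{inputs}, the last term has mean at most $0.03\,\alpha\sigma^2/N$. Averaging over $k$ proves the theorem.
\end{proof}

\end{document}
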